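# The Worst-Case Match Rate under Interview Caps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caps have been proposed as a remedy for interview hoarding in the residency match. We ask what they guarantee when pre-interview preferences are arbitrary. Agents begin with any scores in a bounded interval, each interview adds a pair of shocks that is i.i.d. across interviews, and all partners are acceptable. For large caps in a much larger market, we find the worst-case expected number of matches in closed form, provided that an integer index of the shocks' upper tail has a limit. With independent normal or logistic shocks, common preferences are asymptotically the worst case, and equal caps match almost all of the short side at every profile. With independent bounded shocks, equal caps guarantee only half. The best guarantee comes from giving the two sides the same *total* number of slots. With independent normal shocks and a proportional surplus of doctors, the worst-case share of unfilled positions is of order $1/\sqrt{\log k}$ under a common cap $k$, but at most $e^{-c\sqrt{\log k}}$ when slots are balanced.

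## 1 Introduction

In the National Resident Matching Program, doctors and hospitals rank those they have interviewed with. The allocation of interviews therefore affects how many positions are filled. Manjunath and Morrill (2021) show that when doctors can accept many interviews, the most sought-after among them hoard slots that others need. They prove that giving everyone the same cap maximizes the match rate if each side has a common ranking of the other. Their simulations suggest that this advice holds more widely.

A regulator has to choose caps without knowing preferences, which may reflect geography, subspecialty and personal ties. We determine what she can guarantee.

Suppose that each doctor in $D$ may have $k$ interviews and each hospital in $H$ may have $l$. About $N=\min\{k|D|,\,l|H|\}$ interviews take place. As few as $x=N/k$ doctors and $y=N/l$ hospitals can absorb all of them. Let pre-interview scores be arbitrary numbers in $[0,B]$, and let interviews add shocks that are i.i.d. across pairs. Our main result (Theorem 1) is that, for large caps in a much larger market, the worst-case expected number of matches is asymptotically

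$$
xy\,\frac{x^{J-1}-y^{J-1}}{x^{J}-y^{J}} .
$$

Here $J\in\{2,3,\dots,\infty\}$ is the *depth* of the market. It is defined as a limit, which the theorem assumes to exist, and it measures how far a rare good impression can make up for a difference in scores. We compute it for standard distributions.

The formula separates two sources of loss. Hoarding lowers $x$ below $|D|$ or $y$ below $|H|$. Finite depth causes a further loss, because the final match need not make full use of the interviews that take place. Common preferences display only the first.

The intuition for depth is as follows. An unmatched doctor was refused by all $k$ of her hospitals, so these hospitals must hold very good draws. If few pairs have very good draws on both sides, the doctors they hold have mediocre ones. Those doctors were in turn refused by many hospitals, which must also be doing well. Hospitals' utilities decline along this sequence at a pace limited by $B$. Depth counts the steps needed to reach an unmatched hospital, and every step along the way involves a new group of matched agents.

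Three conclusions follow for such large markets.

First, whether equal caps work depends on what interviews reveal. They guarantee a share $1-1/J$ of the short side. For fixed $B$ and independent normal or logistic shocks, $J=\infty$. The match rate under common preferences is then an asymptotic lower bound for *all* preferences. For fixed $B$ and independent bounded shocks, $J=2$, and half of the market can go unmatched.

Second, the best guarantee is obtained when $k|D|=l|H|$. At finite depth no other limiting ratio attains it (Corollary 1). Individual caps of the same order of magnitude, fixed in advance, cannot improve on it (Proposition 2). With normal shocks and a proportional surplus of doctors, both this rule and $k=l$ fill almost every position, but at very different rates (Proposition 3).

Third, balanced slots can also deliver stability. For fixed $B$ and independent mean-zero shocks, they make the outcome almost interim stable at every profile exactly when the depth is infinite (Proposition 4).

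These results concern worst cases and limits, and convergence can be as slow as logarithmic in the cap. They are not numerical forecasts for a cap of fifteen. On the other hand, the lower bound needs almost nothing about behavior. It holds however interviews are arranged, provided that they are arranged before shocks are seen and that a doctor and a hospital who both have a free slot meet.

### 1.1 Related Literature

The two-phase model is that of Echenique et al. (2022) and Manjunath and Morrill (2021). The latter allow interviews to change rankings in their Proposition 4, but keep pre-interview preferences common.

The closest later work is Allman and Ashlagi (2023). In large random markets with a vertical quality, bounded idiosyncratic tastes and at least as many doctors as positions, they show that a common cap $k$ leaves at most a share $e^{-\beta\sqrt k}$ of positions unfilled, where $\beta\approx0.795$. In their markets an agent is nearly indifferent ex ante among those she interviews, so post-interview rankings are nearly uniform. They also show that their bound can fail with two tiers. Their rate is much faster than ours. Our bounds cover every profile of bounded scores, and we show that they are attained.

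Lee and Schwarz (2017) study the overlap between interview schedules, and Beyhaghi and Tardos (2021) study limits on applications among ex ante symmetric agents. Allman et al. (2025), Ashlagi et al. (2025), Cole and Jangir (2025) and Babaioff et al. (2026) design signals or schedules for random, tiered or otherwise structured markets. We take almost interim stability from Allman et al. (2025).

The trade-off between the two sides' draws is familiar from complete random markets (Pittel, 1992; Menzel, 2015; Ashlagi et al., 2023). Peng and Garg (2024) show that the tails of noise govern sorting in stable matchings. Our lower bound combines layer counting in the style of Hopcroft and Karp (1973) with a sampling argument of the kind used by Lattanzi et al. (2011).

### 1.2 Motivating Example

Consider three doctors and three hospitals, each with a cap of two. Their pre-interview rankings are:

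| $d_1$ | $d_2$ | $d_3$ | $h_1$ | $h_2$ | $h_3$ |
|---|---|---|---|---|---|
| $h_1$ | $h_2$ | $h_1$ | $d_1$ | $d_2$ | $d_1$ |
| $h_3$ | $h_3$ | $h_2$ | $d_3$ | $d_3$ | $d_2$ |
| $h_2$ | $h_1$ | $h_3$ | $d_2$ | $d_1$ | $d_3$ |

Everyone's first two choices are reciprocated, so these are the interviews. If rankings do not change, $d_1$ is matched to $h_1$ and $d_2$ to $h_2$. Doctor $d_3$ and hospital $h_3$ never meet, and both are unmatched. Caps are equal and every slot is used, yet a third of the positions stay empty.

Now suppose that $d_1$ comes away from her interviews preferring $h_3$. She is matched there, $h_1$ takes $d_3$, and every position is filled.

The failure thus depends on the favored pairs remaining each other's first choices. With many interviews and independent unbounded shocks, such pairs can become rare. A bad profile must then place several layers of favored pairs between the unmatched doctors and the unmatched hospitals. The more layers it needs, the smaller the share it leaves unmatched.

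## 2 The Model

There are finite sets $D$ of **doctors** and $H$ of **hospitals**, and $n=|D|+|H|$. Each hospital has one position, and everyone prefers any partner to none. Fix $B>0$. A **profile** gives each agent $i$ a **score** $a_{ij}\in[0,B]$ for each $j$ on the other side, together with a strict ranking that is consistent with these scores and breaks ties arbitrarily. Every list of strict rankings arises from some profile.

An **interview matching** is a set $\nu\subseteq D\times H$ in which each doctor appears at most $k$ times and each hospital at most $l$ times. It is **pairwise stable** if there is no pair outside $\nu$ each of whose members has a free slot or ranks the other above one of her interviewees. The market has two phases.

*Phase 1.* The interview matching $\nu$ is the hospital-optimal pairwise stable one. Any other pairwise stable selection gives the same results.

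*Phase 2.* Each $(d,h)\in\nu$ draws **shocks** $(\xi_{dh},\eta_{dh})$ from a distribution $F$ on $\mathbb R^2$ with atomless marginals. Draws are independent across pairs, while the two coordinates may be correlated. The doctor's utility is $u_{dh}=a_{dh}+\xi_{dh}$ and the hospital's is $v_{dh}=a_{hd}+\eta_{dh}$. The final matching $\mu\subseteq\nu$ is computed by doctor-proposing deferred acceptance (Gale and Shapley, 1962).

Write $U_d$ and $V_h$ for final utilities, which are $-\infty$ for unmatched agents. No $(d,h)\in\nu$ has both $u_{dh}>U_d$ and $v_{dh}>V_h$. The **guarantee** $G$ is the infimum of $\mathbb E|\mu|$ over all profiles.

We use two classical facts (Roth and Sotomayor, 1990, Theorems 2.22 and 2.25). All stable matchings match the same agents. Adding doctors makes no existing doctor better off under deferred acceptance.

A **large market** is a sequence of tuples $(D,H,k,l,B,F)$ along which $k,l\to\infty$, the ratios $k/l$ and $|D|/|H|$ are bounded away from $0$ and $\infty$, and $k^2=o(n)$. All limits are taken along this sequence, and logarithms are natural. **Slots are balanced** if $k|D|/(l|H|)\to1$.

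Let $Q(s,t)=\Pr(\xi>s,\ \eta>t)$. For $0<\theta\le k$, a **$\theta$-ladder** with $r\ge0$ rungs consists of points $(s_1,t_1),\dots,(s_r,t_r)\in\mathbb R^2$ such that, with $s_0=t_{r+1}=-\infty$,

$$
Q(s_j,t_{j+1})\ge \frac{\theta}{k}\qquad (j=0,\dots,r), \tag{L1}
$$

$$
Q(s_j-B,\,t_j-B)\le \frac1{\theta k}\qquad (j=1,\dots,r). \tag{L2}
$$

For large $\theta$, (L1) says that many of $k$ interviews beat $(s_j,t_{j+1})$ even at the lowest scores. By (L2), it is rare for any of them to beat $(s_j,t_j)$ even at the highest scores. Deleting the last rung of a ladder leaves a ladder.

Let $J_\theta$ be two plus the supremum of the number of rungs of a $\theta$-ladder. It is nonincreasing in $\theta$. A large market has **depth** $J\in\{2,3,\dots,\infty\}$ if $J_\theta\to J$ for every fixed $\theta>0$.

Depth is unchanged if $k$ is rescaled by a bounded factor in (L1) and (L2), since the factor can be absorbed into $\theta$. It is also unchanged if the two sides are exchanged: swap the coordinates and reverse the order of the rungs.

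**Proposition 1.** *Consider a large market.*

1. *Let $B$ and $F$ be fixed. If $\xi$ and $\eta$ are independent and bounded above, or if $\xi=\eta$ is normal, the depth is $2$.*
2. *Let $B$ and $F$ be fixed, with $\xi$ and $\eta$ i.i.d. Suppose that $\Lambda(t)=-\log\Pr(\xi>t)$ is finite everywhere and $\Lambda(t-B)/\Lambda(t)\to1$ as $t\to\infty$. Then the depth is $\infty$. This covers normal, logistic and Pareto shocks.*
3. *Let $\xi$ and $\eta$ be independent standard logistic, and let $\log k/(2B)$ converge to a positive non-integer $c$. Then the depth is $\lfloor c\rfloor+2$.*

The proof is in the Appendix. In particular, every depth occurs.

## 3 Impact of Caps on the Match Rate

For finite $J\ge2$ and $x,y>0$, let $\sigma_J(w)=1+w+\dots+w^{J-1}$ and

$$
M_J(x,y)=x\left(1-\frac1{\sigma_J(y/x)}\right)=y\,\frac{\sigma_{J-1}(y/x)}{\sigma_J(y/x)} .
$$

For $x\ne y$ this is the expression in the Introduction. It is symmetric, homogeneous of degree one and strictly increasing in each argument, and $M_J(x,x)=(1-1/J)x$. Let $M_\infty(x,y)=\min\{x,y\}$. Then $(1-1/J)M_\infty\le M_J<M_\infty$.

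**Theorem 1.** *In a large market of depth $J$, with $N=\min\{k|D|,\,l|H|\}$,*

$$
G=M_J\!\left(\frac Nk,\frac Nl\right)+o(n).
$$

Since $N/k\le|D|$ and $N/l\le|H|$, with two equalities exactly when $k|D|=l|H|$, the theorem identifies the best ratio of caps.

**Corollary 1.** *In a large market of depth $J$:*

1. *If $k=l$, then $G=(1-1/J)\min\{|D|,|H|\}+o(n)$.*
2. *We have $G\le M_J(|D|,|H|)+o(n)$. Equality holds if slots are balanced and, when $J$ is finite, only then.*

The table gives the limiting worst-case percentage of unfilled positions when $|D|/|H|=470/400$, the ratio that Manjunath and Morrill simulate.

| | $J=2$ | $J=5$ | $J=10$ | $J=20$ | $J=\infty$ |
|---|---|---|---|---|---|
| $k=2l$ | 66.7 | 51.6 | 50.0 | 50.0 | 50 |
| $k=l$ | 50.0 | 20.0 | 10.0 | 5.0 | 0 |
| balanced slots | 46.0 | 14.1 | 4.4 | 0.7 | 0 |

The proof of Theorem 1 takes four lemmas. The first two bound $G$ from below.

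**Lemma 1.** *If every doctor with a free slot meets every hospital with a free slot, then $|\nu|\ge N-kl$. In particular, this holds when $\nu$ is pairwise stable.*

*Proof.* If all hospitals are full, $|\nu|=l|H|$. Otherwise some hospital with fewer than $l$ interviews meets every doctor who is not full. Hence $|\nu|\ge k(|D|-l)$. ∎

The next lemma involves no limits.

**Lemma 2.** *Let $J$ be an integer with $2\le J\le J_\theta$. For every profile and every nonempty interview matching $\nu$ fixed before shocks are drawn,*

$$
\mathbb E|\mu|\ge M_J\!\left(\frac{|\nu|}k,\frac{|\nu|}l\right)-\frac{2n}\theta .
$$

*Proof.* Take a $\theta$-ladder with $r=J-2$ rungs. Let $X_j=\{d:U_d>s_j\}$ and $Y_j=\{h:V_h>t_j\}$, with expected sizes $x_j$ and $y_j$. Put $m=\mathbb E|\mu|$ and $w=l/k$. Then $x_0=y_{r+1}=m$.

Fix $j\in\{0,\dots,r\}$, and call an interview *high* if $\xi>s_j$ and $\eta>t_{j+1}$. Scores are nonnegative, so a high interview between $D\setminus X_j$ and $H\setminus Y_{j+1}$ would block $\mu$. Thus none of the interviews between these two sets is high. Let $Z$ be their number.

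For $A\subseteq D$ and $A'\subseteq H$, let $z(A,A')$ be the number of interviews between them. Then

$$
e^{\theta Z/k}\le\sum_{A,A'}e^{\theta z(A,A')/k}\,\mathbf 1\{\text{no interview between $A$ and $A'$ is high}\}.
$$

By (L1), each of the $2^n$ terms has expectation at most one. Jensen's inequality gives $\mathbb EZ\le kn/\theta$. Every interview not counted in $Z$ involves a member of $X_j$ or of $Y_{j+1}$. Therefore

$$
x_j+w\,y_{j+1}\ge\frac{|\nu|}k-\frac n\theta\qquad(j=0,\dots,r). \tag{1}
$$

Now let $1\le j\le r$. A matched pair with $d\in X_j$ and $h\in Y_j$ has $\xi>s_j-B$ and $\eta>t_j-B$. By (L2), the expected number of interviews with such shocks is at most $|\nu|/(\theta k)\le n/\theta$. Every other matched pair contributes at most one to $|X_j|+|Y_j|$, so

$$
x_j+y_j\le m+\frac n\theta\qquad(j=1,\dots,r). \tag{2}
$$

Multiply (1) by $w^j$, sum over $j$, and apply (2):

$$
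\sigma_{J-1}(w)\left(\frac{|\nu|}k-\frac n\theta\right)\le x_0+\sum_{j=1}^r w^j(x_j+y_j)+w^{r+1}y_{r+1}\le\sigma_J(w)\left(m+\frac n\theta\right).
$$

Dividing by $\sigma_J(w)$ gives the result. ∎

Adding a constant to all of one agent's scores does not change $\mu$. Lemma 2 therefore only requires each agent's scores *for her own interviewees* to lie in some interval of length $B$. Differences in quality across the whole market may be arbitrarily large.

Since $M_J(1/k,1/l)\le1/k$, Lemmas 1 and 2 give, for every finite $J$ with $2\le J\le J_\theta$,

$$
G\ge M_J\!\left(\frac Nk,\frac Nl\right)-\frac{2n}\theta-l. \tag{3}
$$

We next construct profiles that attain this bound. A **chain** is a group of doctors and hospitals with prescribed interviews, exactly $k$ for each doctor and at most $l$ for each hospital. Each interview is either **favored**, meaning that both scores are $B$, or **plain**, meaning that both scores are $0$.

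**Lemma 3.** *Let $k,l\to\infty$ with $k/l$ bounded away from $0$ and $\infty$. Let $J\ge2$ be an integer that is fixed or, if $k=l$, varies subject to $J\le\log k$. Suppose that $J_\theta\le J$ for some sequence $\theta\to0$. Then there is a chain with $x=O(Jk)$ doctors and $(1+o(1))xk/l$ hospitals in which, taken in isolation, the expected number of unmatched doctors is at least $(1-o(1))\,x/\sigma_J(k/l)$.*

*Proof.* Raising $\theta$ preserves $J_\theta\le J$, so assume $\theta\ge1/\log k$. Put $\delta=\theta^{1/5}$, $f=\lfloor\delta k\rfloor$ and $q=\lceil\delta k\rceil$. Throughout, $k$ is large.

*Step 1: the layers.* There are sets of doctors $D_0,\dots,D_{J-1}$ and sets of hospitals $H_1,\dots,H_J$. A set with index $j$ has $n_j$ members, where

$$
n_0=C_0k,\qquad n_1=\left\lceil \frac{n_0k}{l-f}\right\rceil,\qquad n_{j+1}=\left\lceil \frac{n_j(k-f)}{l-f}\right\rceil\quad(j\ge1).
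$$

Under either hypothesis on $J$, we have $n_j=(1+o(1))n_0(k/l)^j$ uniformly in $j\le J$. Choose the integer constant $C_0$ so that $k\le n_j\le Ck$ for all $j$ and some constant $C$. The chain has $x=(1+o(1))n_0\sigma_J(k/l)$ doctors and $(1+o(1))xk/l$ hospitals.

Plain interviews join $D_j$ to $H_{j+1}$, and we call these *block $j$*. Each doctor in $D_0$ has $k$ of them and each other doctor has $k-f$. Assign them doctor by doctor, going cyclically through $H_{j+1}$. No pair is repeated, and no hospital receives more than $l-f$.

Favored interviews join $D_j$ to $H_j$ for $1\le j\le J-1$. Identify both sets with $\mathbb Z_{n_j}$, and join $d$ to $h$ if $h-d\in T$, where $|T|=f$. Choose $T$ so that every nontrivial character sum over $T$ has modulus at most $k^{2/3}$.

A uniformly random $T$ has this property with probability tending to one. Indeed, a sum of $f$ draws without replacement from a mean-zero population in $[-1,1]$ exceeds $z$ in absolute value with probability at most $2e^{-z^2/(2f)}$ (Hoeffding, 1963). Apply this to the real and imaginary parts of each of the $O(k)$ characters.

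The moduli of the character sums are the singular values of the biadjacency matrix. By the expander mixing lemma (see Hoory et al., 2006), sets $A\subseteq D_j$ and $A'\subseteq H_j$ are joined by at least $f|A||A'|/n_j-k^{2/3}n_j$ favored interviews. When $|A|,|A'|\ge q$, this is at least $\delta^4k^2$.

*Step 2: two likely events.* With probability $1-o(1)$, the following hold for all $j$ and all real $s,t$.

(a) If $Q(s,t)>1/(\theta k)$, then any $q$ doctors in $D_j$ and any $q$ hospitals in $H_j$ are joined by a favored interview with $\xi>s$ and $\eta>t$.

(b) If $Q(s,t)<\theta/k$, then fewer than $q$ interviews in block $j$ have $\xi\ge s$ and $\eta\ge t$.

To see this, cut each axis into $k^2$ intervals of equal marginal probability. The resulting grid has $O(k^4)$ points, and rounding $(s,t)$ to it changes $Q$ by at most $2/k^2$.

For (a), round up, so that $Q\ge1/(2\theta k)$. A given grid point and pair of sets fail with probability at most $e^{-\delta^4k/(2\theta)}=e^{-k/(2\delta)}$. There are $O(Jk^44^{Ck})$ choices and $\delta\to0$, so a union bound applies.

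For (b), round down, so that $Q\le2\theta/k$. A block has at most $Ck^2$ interviews, so the count is binomial with mean at most $2C\theta k$. It reaches $q$ with probability at most $(2eC\theta/\delta)^q\le2^{-\delta k}$. There are $O(Jk^4)$ choices, so a union bound applies again.

*Step 3: some block is barely used.* Assume (a) and (b), and suppose that each block $j=0,\dots,J-1$ contains at least $3q$ matched pairs. Among these pairs, let $s_j$ be the $q$-th lowest utility of a doctor and $t_{j+1}$ the $q$-th lowest utility of a hospital. At least $q$ of the pairs have $\xi\ge s_j$ and $\eta\ge t_{j+1}$. By (b), $Q(s_j,t_{j+1})\ge\theta/k$.

For $1\le j\le J-1$, there are $q$ doctors in $D_j$ with utility at most $s_j$ and $q$ hospitals in $H_j$ with utility at most $t_j$. A favored interview between them with $\xi>s_j-B$ and $\eta>t_j-B$ would block. By (a), $Q(s_j-B,t_j-B)\le1/(\theta k)$.

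Replacing $s_0$ and $t_J$ by $-\infty$ gives a $\theta$-ladder with $J-1$ rungs. This contradicts $J_\theta\le J$. Hence some block $j$ contains fewer than $3q$ matched pairs.

Every matched pair outside that block includes a hospital in $H_1\cup\dots\cup H_j$ or a doctor in $D_{j+1}\cup\dots\cup D_{J-1}$. There are thus at most $n_1+\dots+n_{J-1}+3q$ matches. So at least $n_0-3q=(1-o(1))n_0$ doctors are unmatched. ∎

The last lemma says that the rest of the market cannot rescue these doctors.

**Lemma 4.** *Given disjoint chains in $D\cup H$, there is a profile at which every doctor who would be unmatched in her isolated chain is unmatched, for the same shocks.*

*Proof.* Let each member of a chain rank her favored partners first and her plain partners next. All scores outside favored pairs are zero. In a prescribed pair, the hospital is among the doctor's first $k$ choices and the doctor is among the hospital's first $l$. The pair therefore belongs to every pairwise stable interview matching. These pairs fill the schedules of all doctors in chains.

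If we delete the other doctors from Phase 2, the market splits into the isolated chains and some hospitals with no interviews. Restoring those doctors helps no doctor in a chain. ∎

*Proof of Theorem 1.* For finite $J$, apply (3) with $\theta$ fixed and then let $\theta\to\infty$. For $J=\infty$, do the same for each finite $J'$ and use $M_{J'}\ge(1-1/J')M_\infty$. This proves the lower bound.

For the upper bound with $J=\infty$, take common rankings. As in Manjunath and Morrill (2021), the first $l$ doctors meet the first $k$ hospitals, the next $l$ meet the next $k$, and so on. There are at most $N/(kl)+1$ such groups, and each yields at most $\min\{k,l\}$ matches. Hence $G\le N/\max\{k,l\}+l$.

Let $J$ be finite. A diagonal argument gives a sequence $\theta\to0$ with $J_\theta=J$ eventually. The two sides are interchangeable, because Lemma 4 holds for every pairwise stable interview matching and all stable final matchings match the same agents. So assume $k|D|\le l|H|$.

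The chains of Lemma 3 have $o(n)$ members and use $(1+o(1))k/l$ hospitals per doctor. We can therefore place all but $o(n)$ doctors in disjoint chains. Lemma 4 gives

$$
G\le|D|\left(1-\frac{1-o(1)}{\sigma_J(k/l)}\right). \tag{4}
$$

Since $N=k|D|$, the right side is $M_J(N/k,N/l)+o(n)$. ∎

## 4 Caps That Balance Slots

Corollary 1 compares uniform caps by their match rates, up to $o(n)$. We now consider individual caps, the size of the $o(n)$ term, and stability.

### 4.1 Individual Caps

A ticket system could give different agents different capacities. If these are of comparable size and are set without knowledge of preferences, they do no better than balanced uniform caps. Some lower bound on capacities is needed for this, since a cap of one matches the whole short side while making no use of what interviews reveal.

**Proposition 2.** *Consider a large market of depth $J$ and a constant $K$. Give each agent any capacity in $[k/K,Kk]$ that does not depend on the profile. The resulting guarantee is at most $M_J(|D|,|H|)+o(n)$.*

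*Proof.* This is immediate if $J=\infty$, so let $J$ be finite.

We first show that $1/\sigma_J$ is convex on $(0,\infty)$, that is, $2(\sigma_J')^2-\sigma_J\sigma_J''\ge0$. After symmetrizing, the coefficient of $w^{p-2}$ in this polynomial is

$$
\sum_{\substack{i+j=p\\0\le i,j\le J-1}}\left(3ij-\frac{p(p-1)}2\right).
$$

The mean of $i(p-i)$ over $i=0,\dots,p$ is $p(p-1)/6$. The restriction $i,j\le J-1$ removes only the smallest values of $ij$, so every coefficient is nonnegative. Thus $M_J$ is concave. Being homogeneous of degree one, it is superadditive.

By symmetry, assume that doctors have no more slots in total than hospitals. Repeatedly form a chain of Lemma 3 from unused doctors who share one capacity and unused hospitals that share one capacity. There are $O(k)$ possible capacities and each chain has $O(k)$ members. So we can continue until one side has only $O(k^2)=o(n)$ agents left.

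Within each chain, the total capacities of the two sides agree up to a factor $1+o(1)$. This error, like the others in Lemma 3, is uniform because the lemma holds along every sequence of capacities. Hence only $o(n)$ doctors are left, whichever side runs out.

Lemma 4 applies with the same proof. At the resulting profile, a chain with $x$ doctors and $y$ hospitals has at most $M_J(x,y)+o(x)$ matched doctors in expectation. Summing over chains and using superadditivity completes the proof. ∎

### 4.2 Normal Shocks

At infinite depth, equal caps and balanced slots both match almost all of the short side. With normal shocks we can tell them apart. Let $c_0=\sqrt2-\log(1+\sqrt2)\approx0.533$.

**Proposition 3.** *Consider a large market with $|D|\ge|H|$, fixed $B$, and independent standard normal $\xi$ and $\eta$. Let $\varepsilon=1-G/|H|$ be the worst-case expected share of unfilled positions.*

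1. *If $k=l$, then $\varepsilon=(1+o(1))\dfrac{B}{c_0\sqrt{\log k}}$.*
2. *If $|D|/|H|\to\lambda>1$ and $k=\lceil l|H|/|D|\rceil$, then eventually $\varepsilon\le e^{-c\sqrt{\log k}}$ for some constant $c>0$.*

*Proof.* In both cases $N=l|H|$, so (3) gives

$$
\varepsilon\le\frac1{\sigma_J(l/k)}+O\!\left(\frac1\theta+\frac1k\right)\qquad\text{for finite }J\le J_\theta. \tag{5}
$$

For part 1, Lemma 5 in the Appendix shows that $J_\theta=(1+o(1))c_0\sqrt{\log k}/B$ both for $\theta=\log k$ and for $\theta=1/\log k$. The first choice in (5) gives the upper bound on $\varepsilon$. With the second choice and $J=J_\theta$, the chains of Lemma 3 have $O(k\sqrt{\log k})=o(n)$ members. The argument for (4), with the sides exchanged, gives $\varepsilon\ge(1-o(1))/J$.

For part 2, take $\theta=e^{\sqrt{\log k}}$. By Lemma 5, we may use a $J$ of order $\sqrt{\log k}$ in (5). Finally, $\sigma_J(l/k)\ge(l/k)^{J-1}$ and $l/k\to\lambda>1$. ∎

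Under equal caps, the surplus doctors may receive no interviews at all. Balancing slots brings them in, and the bound on vacancies then falls geometrically in the depth.

### 4.3 Stability for All Preferences

Suppose that shocks have mean zero, so that scores are expected utilities. A pair **blocks at the interim** if each prefers the other to her final assignment, using realized utilities if they met and scores if they did not. The outcome is **almost interim stable** if some set of agents of expected size $o(n)$ contains a member of every such pair.

**Proposition 4.** *Consider a large market of depth $J$ with balanced slots, fixed $B$ and $F$, and independent mean-zero $\xi$ and $\eta$. The outcome is almost interim stable along every sequence of profiles if and only if $J=\infty$.*

*Proof.* Every unmatched doctor blocks with every unmatched hospital. Covering these pairs takes at least $\min\{|D|,|H|\}-|\mu|$ agents. If $J$ is finite, Theorem 1 gives profiles at which this has expectation of order $n$.

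Let $J=\infty$. A blocking pair did not meet, so it has $U_d<B$ and $V_h<B$. It suffices to show that on one side only $o(n)$ agents, in expectation, have utility at most $B$. Passing to a subsequence, assume $|D|/|H|\to\lambda$, so that $l/k\to\lambda$. By Lemma 1, $|\nu|/k=|D|-o(n)$ and $|\nu|/l=|H|-o(n)$.

Fix $r\ge2$, and fix $\theta$ with $\theta^{-2}<\min\{\Pr(\xi>0),\Pr(\eta>0)\}$. Eventually there is a $\theta$-ladder with $r$ rungs. By (L1), $\Pr(\eta>t_j)\ge\theta/k$. Independence and (L2) then give $\Pr(\xi>s_j-B)\le\theta^{-2}$, so $s_j>B$ for $1\le j\le r$. Likewise $t_j>B$. We use the notation from the proof of Lemma 2.

*Case 1: $\lambda>1$.* By (1), (2) and $m\le|H|$, for $1\le j<r$,

$$
|H|-y_{j+1}\le\frac kl\left(|H|-y_j+\frac{2n}\theta\right)+o(n).
$$

Iterating gives

$$
\limsup\frac{|H|-y_r}{n}\le\lambda^{1-r}+\frac{2}{\theta(\lambda-1)}.
$$

Every hospital with $V_h\le B$ lies outside $Y_r$. Since $r$ and $\theta$ can be arbitrarily large, there are $o(n)$ such hospitals in expectation.

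*Case 2: $\lambda\le1$.* Call a matched pair *good* if at least one member has utility above $B$, and let $m'$ be the expected number of good pairs. All rungs exceed $B$, so $x_1\le m'$, $y_r\le m'$, and (2) holds with $m'$ in place of $m$. Sum (1) over $j=1,\dots,r-1$ with weights $w^{j-1}$. As in Lemma 2,

$$
m'\ge M_r\!\left(\frac{|\nu|}k,\frac{|\nu|}l\right)-\frac{2n}\theta\ge\left(1-\frac1r\right)|D|-\frac{2n}\theta-o(n).
$$

So the expected share of doctors who are not in good pairs tends to zero.

Fix a doctor $d$ and condition on the shocks of all interviews that do not involve her. Let $\tau_h$ be hospital $h$'s utility under hospital-proposing deferred acceptance without $d$. By Gonczarowski et al. (2026, Theorem 3.2), $d$ is matched to her favorite among the interviewed hospitals with $v_{dh}>\tau_h$, and is unmatched if there are none. Let $p_h$ be the conditional probability that $v_{dh}>\tau_h$, and let $\Sigma$ be the sum of $p_h$ over her interviews.

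Put $\alpha=\Pr(\xi>B)$ and $\gamma=\Pr(\xi\le0,\eta\le0)$. The first is positive by (L1) and $s_1>B$, and the second because shocks are independent with mean zero. Conditionally,

$$
\Pr(U_d\le B)\le\prod_h(1-\alpha p_h)\le e^{-\alpha\Sigma}.
$$

Let $p_h'$ be the conditional probability that $v_{dh}>\tau_h$ and $\max\{u_{dh},v_{dh}\}>B$. Then $p_h'\le\min\{p_h,1-\gamma\}$. Using $1-p\ge e^{-p/(1-p)}$, we have, again conditionally,

$$
\Pr(d\text{ is not in a good pair})\ge\prod_h(1-p_h')\ge e^{-\Sigma/\gamma}.
$$

The first probability is therefore at most the second raised to the power $\alpha\gamma\le1$. Average over the conditioning and over $d$. By Jensen's inequality, the expected share of doctors with $U_d\le B$ tends to zero. ∎

## 5 Conclusion

In large markets with bounded scores, the case for interview caps does not rest on common preferences. If the two parties to an interview draw independent normal or logistic shocks, no profile has an asymptotically lower match rate than the common one. If their shocks are independent and bounded, no ratio of large caps prevents a constant share of the short side from going unmatched at some profile. Theorem 1 gives the exact limiting loss at every depth between these extremes.

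For the worst-case match rate, the right cap on doctors is the number of slots that hospitals offer divided by the number of doctors. Computing it requires no knowledge of preferences or shocks. Other objectives may point elsewhere: with common preferences and uninformative interviews, Manjunath and Morrill show that unequal binding caps create blocking pairs.

We have not determined the guarantee for small caps, for sequences whose depth does not exist, or for shocks that are correlated across a doctor's interviews. The last of these matters when a candidate who impresses one program tends to impress them all.

## Appendix: Computing the Depth

Suppose that $\xi$ and $\eta$ are i.i.d., and write $L=\log(k/\theta)$. The ladder conditions become

$$
\Lambda(s_j)+\Lambda(t_{j+1})\le L,\qquad \Lambda(s_j-B)+\Lambda(t_j-B)\ge L+2\log\theta .
$$

For $r\ge1$ and $L>0$, continuity of $\Lambda$ lets us choose *evenly spaced* rungs, with $\Lambda(s_j)=jL/r$ and $\Lambda(t_j)=(r+1-j)L/r$. These satisfy (L1) with equality. Let $\omega$ be the largest value of $\Lambda(z)-\Lambda(z-B)$ over their coordinates $z$. They satisfy (L2) whenever

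$$
L/r\ge2\omega+2\log\theta. \tag{6}
$$

*Proof of Proposition 1.* Fix $\theta>0$.

1. We rule out a ladder with one rung. If the shocks are independent and their supports have upper ends $\bar\xi$ and $\bar\eta$, then (L1) forces $s_1<\bar\xi$ and $t_1<\bar\eta$. So $Q(s_1-B,t_1-B)\ge Q(\bar\xi-B,\bar\eta-B)>0$, which violates (L2) for large $k$.

   If $\xi=\eta$, let $z=\max\{s_1,t_1\}$. Then $\Pr(\xi>z)\ge\theta/k$ and $\Pr(\xi>z-B)\le1/(\theta k)$. Hence $z\to\infty$ while $\Pr(\xi>z-B)/\Pr(\xi>z)$ stays bounded. This is impossible for a normal variable.

2. Fix $r$. The coordinates of the evenly spaced rungs tend to infinity, so $\omega=o(L)$ and (6) eventually holds.

3. Here $\Lambda(t)=\log(1+e^t)$, so $\omega\le B$ and (6) eventually holds for each $1\le r<c$.

   Conversely, write $t_+=\max\{t,0\}$, so that $t_+\le\Lambda(t)\le t_++\log2$. In any ladder,
   $$(s_j)_++(t_{j+1})_+\le L,\qquad (s_j-B)_++(t_j-B)_+\ge L-O(1).$$
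   Each term of the second sum is at most $(L-B)_+$, and $\min\{L,B\}\to\infty$. Both terms are therefore eventually positive, so $s_j+t_j\ge L+2B-O(1)$. Summing over rungs gives $r(L+2B-O(1))\le(r+1)L$. Thus $r\le c+o(1)$. ∎

**Lemma 5.** *Let $B$ be fixed, let $\xi$ and $\eta$ be independent standard normal, and let $k\to\infty$. If $|\log\theta|=o(\sqrt{\log k})$, then $J_\theta=(1+o(1))c_0\sqrt{\log k}/B$. If $\theta=e^{\sqrt{\log k}}$, then eventually $J_\theta\ge c\sqrt{\log k}$ for some $c>0$.*

*Proof.* The normal hazard rate satisfies $\Lambda'(t)=t_++O(1)$, and $\sqrt{2\Lambda(t)}=t_++O(1)$. So, uniformly over real $t$,

$$
\Lambda(t)-\Lambda(t-B)=B\sqrt{2\Lambda(t)}+O(1). \tag{7}
$$

Thus $\omega=O(\sqrt L)$ for evenly spaced rungs, and (6) gives the second claim.

For the first, put $z_j=\Lambda(s_j)/L$, so that $z_0=0$. In any ladder we may raise each $t_j$ until $\Lambda(t_j)=L(1-z_{j-1})$. Ladders of this form correspond to sequences $z_1,\dots,z_{r-1}\in(0,1)$ and $z_r\in(0,1]$ for which (L2) holds. By (7), with $b=B\sqrt{2/L}$, that condition reads

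$$
z_j-z_{j-1}\ge b\left(\sqrt{z_j}+\sqrt{1-z_{j-1}}+o(1)\right), \tag{8}
$$

where the error is uniform.

Let $\phi(z)=\sqrt z+\sqrt{1-z}$, which is at least one on $[0,1]$. The substitution $z=\sin^2\psi$ gives

$$
I=\int_0^1\frac{dz}{\phi(z)}=\int_0^{\pi/2}\left(\sin\psi+\cos\psi-\frac1{\sin\psi+\cos\psi}\right)d\psi=2-\sqrt2\log(1+\sqrt2).
$$

Inequality (8) implies $z_j\ge z_{j-1}-o(1)$. Its parenthesis is then at least $1-o(1)$, so $z_j>z_{j-1}$. On $[z_{j-1},z_j]$ we have $\phi\le\sqrt{z_j}+\sqrt{1-z_{j-1}}$. Each such interval therefore contributes at least $(1-o(1))b$ to $I$, and $r\le(1+o(1))I/b$.

Conversely, fix $\epsilon\in(0,1)$ and cut $[0,1]$ into $\lfloor(1-\epsilon)I/b\rfloor$ intervals that contribute equally to $I$. Their lengths tend to zero. By uniform continuity of the square root, their endpoints eventually satisfy (8). Hence $J_\theta=(1+o(1))I/b=(1+o(1))c_0\sqrt{\log k}/B$. ∎
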